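\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\gph}{\operatorname{graph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fs}{\widehat{\partial}}

\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}

\title{\bf The Dimension of Subdifferential Graphs of Quasiconvex and Robustly Quasiconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract} The largest Hausdorff dimension of the subdifferential graph of a robustly quasiconvex function on $\R^n$ is shown to be $n+1$. For quasiconvex functions it is $7/2$ in the plane and $n+2$ when $n\ge3$. These values are attained by $C^1$ functions, and the upper bounds come from a Minty parametrization with one extra coordinate. Robustly quasiconvex functions of at least two variables nevertheless satisfy Alexandrov's theorem.
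\end{quote}

\section{Introduction}

The subdifferential of a convex function on $\R^n$ has a small graph. By Minty's theorem \cite{Minty}, the map $(x,p)\mapsto x+p$ is a bi-Lipschitz embedding of the graph of any monotone operator into $\R^n$. Much of the fine theory of monotone operators rests on this fact \cite{AA,Mignot}. The same dimension $n$ has been found for prox-regular functions, in a localized form \cite{PR}, and for semialgebraic functions \cite{DIL,DL}. For general Lipschitz functions the graph can have dimension $2n$ \cite{BW}. Quasiconvex functions have quasimonotone subdifferentials \cite{ACL,Luc}. For the robustly quasiconvex functions of \cite{BGJ,PhuAn}, Bui, Khanh and Tran \cite[Theorem~3.2]{BKT} identified the exact substitute for monotonicity: the monotonicity inequality is required only of those pairs of points of the graph which satisfy a slope condition.

\medskip
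We ask how much room the exempted pairs leave, that is, how large the subdifferential graph of a robustly quasiconvex function can be. We know of no earlier bound below $2n$, either for these functions or for quasiconvex ones. To treat both classes at once, we require quasiconvexity to survive the small linear perturbations that belong to a given subspace $E\subset\R^n$. If $E$ has codimension $k$, the largest possible Hausdorff dimension turns out to be $n+\kappa(k)$, where
\begin{equation}\label{kappa}
\kappa(k):=\begin{cases}1&\text{if } k\le1,\\ 3/2&\text{if } k=2,\\ 2&\text{if } k\ge3.\end{cases}
\end{equation}
Robust quasiconvexity is the case $k=0$, and quasiconvexity is the case $k=n$.

\medskip
Section 2 contains the definitions and a form of the criterion of \cite{BKT} adapted to $E$. In Section 3 we show that $(x,p)\mapsto(x+p,\frac12\|p\|^2)$ is injective on the graph of every quasimonotone operator in a Hilbert space, and bi-Lipschitz on its bounded parts in the robust case. The upper bound $n+\kappa(k)$ is then derived for arbitrary operators of the class (Theorem~\ref{upper}). In Section 4 we construct $C^1$ functions attaining the bound for every $n$ and $k$ (Theorem~\ref{sharp}). In Section 5 we prove that, when $\dim E\ge2$, the functions are twice differentiable almost everywhere and the excess dimension lies over a Lebesgue null set (Theorem~\ref{alex}). The corresponding known result for quasiconvex functions is first-order differentiability almost everywhere \cite{CC}.

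\section{Preliminaries}

Let $X$ be a real Hilbert space, identified with its dual. Let $E$ be a closed subspace of $X$, and $P$ the orthogonal projection onto $E$. We write $\overline{\R}:=\,]-\infty,\infty]$, and $\B_r(x)$ for the open ball with center $x$ and radius $r$. For $\varphi:X\to\overline{\R}$ and $v\in X$, put $\varphi_v:=\varphi+\langle v,\cdot\rangle$. If $\varphi(x)$ is finite, the Fr\'echet subdifferential $\fs\varphi(x)$ consists of all $p\in X$ such that
$$
\varphi(x+h)\ge\varphi(x)+\langle p,h\rangle+o(\|h\|)\quad\text{as } h\to0.
$$
Otherwise it is empty. A function is quasiconvex if its sublevel sets are convex. An operator $A:X\rightrightarrows X$ is quasimonotone if $\min\{\langle p,y-x\rangle,\langle q,x-y\rangle\}\le0$ whenever $(x,p),(y,q)\in\gph A$.

\begin{Definition}
Let $\alpha>0$.
\begin{enumerate}
\item A function $\varphi:X\to\overline{\R}$ is \textbf{$(\alpha,E)$-robustly quasiconvex} if $\varphi_v$ is quasiconvex for all $v\in E$ with $\|v\|\le\alpha$.
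\item An operator $A:X\rightrightarrows X$ is \textbf{$(\alpha,E)$-robustly quasimonotone} if $A+v$ is quasimonotone for all $v\in E$ with $\|v\|\le\alpha$.
\end{enumerate}
\end{Definition}

For $E=\{0\}$ these are quasiconvexity and quasimonotonicity. For $E=X$ the first notion is the $\alpha$-robust quasiconvexity of \cite{BGJ,BKT}. Stability of generalized monotonicity under small translations was studied in \cite{An}.

If $\varphi$ is quasiconvex and $\varphi(y)\le\varphi(x)$, then $\varphi\le\varphi(x)$ on $[x,y]$, so $\langle p,y-x\rangle\le0$ for all $p\in\fs\varphi(x)$. Hence $\fs\varphi$ is quasimonotone. Since $\fs\varphi_v=\fs\varphi+v$, \emph{the Fr\'echet subdifferential of an $(\alpha,E)$-robustly quasiconvex function is $(\alpha,E)$-robustly quasimonotone}. For lower semicontinuous functions the same holds for the Clarke--Rockafellar subdifferential \cite{ACL,Luc}, and therefore for the limiting one.

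When $E=X$, the next lemma is a rewriting of the condition
$$
\min\{\langle p,y-x\rangle,\langle q,x-y\rangle\}>-\alpha\|y-x\|\;\Longrightarrow\;\langle p-q,x-y\rangle\ge0
$$
of \cite[Theorem~3.2]{BKT}, and it is proved by the same idea.

\begin{Lemma}\label{pair}
An operator $A$ is $(\alpha,E)$-robustly quasimonotone if and only if all $(x,p),(y,q)\in\gph A$ with $\langle q-p,y-x\rangle<0$ satisfy
\begin{equation}\label{twopoint}
2\alpha\|P(y-x)\|-\langle q-p,y-x\rangle\le|\langle p+q,y-x\rangle|.
\end{equation}
\end{Lemma}
\begin{proof}
Put $h:=y-x$, $a:=\langle p,h\rangle$ and $b:=\langle q,h\rangle$. The two points violate the quasimonotonicity of $A+v$ exactly when $b<-\langle v,h\rangle<a$. This is impossible if $b\ge a$. As $v$ runs over the admissible vectors, $-\langle v,h\rangle$ fills the interval $[-\alpha\|Ph\|,\alpha\|Ph\|]$. If $b<a$, this interval misses $]b,a[$ exactly when $|a+b|/2\ge\alpha\|Ph\|+(a-b)/2$, which is \eqref{twopoint}.
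\end{proof}

We denote by $\mathcal H^s$ the $s$-dimensional Hausdorff measure and by $\dim_H$ the Hausdorff dimension. A set is countably $m$-rectifiable if it is a countable union of Lipschitz images of bounded subsets of $\R^m$. The following facts about subsets of Euclidean spaces can be found in \cite{Mattila}.
\begin{itemize}
\item[(H1)] Locally Lipschitz maps do not increase $\dim_H$.
\item[(H2)] If, for all small $\varepsilon>0$, a set $S$ is covered by $C\varepsilon^{-s}$ sets of diameter at most $C\varepsilon$, then $\mathcal H^s(S)<\infty$.
\item[(H3)] For nonempty Borel sets, $\dim_H(S\times T)\ge\dim_HS+\dim_HT$.
\item[(H4)] If a compact set $S$ carries a probability measure $\mu$ with $\iint\|a-b\|^{-s}\,d\mu(a)\,d\mu(b)<\infty$, then $\dim_HS\ge s$.
\end{itemize}
The letter $C$ stands for positive constants whose value may change from line to line.

\section{A Minty Parametrization and the Upper Bounds}

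Throughout this section $A:X\rightrightarrows X$ is $(\alpha,E)$-robustly quasimonotone. No continuity or maximality is assumed. We put
$$
M(x,p):=\Big(x+p,\tfrac12\|p\|^2\Big)\in X\times\R,\qquad G_R:=\{(x,p)\in\gph A:\|x\|\le R,\ \|p\|\le R\}.
$$
All the upper bounds are consequences of the following estimates.

\begin{Lemma}\label{key}
Let $(x,p),(y,q)\in\gph A$, and set
$$
\zeta:=(y+q)-(x+p),\qquad\theta:=\Big|\tfrac12\|q\|^2-\tfrac12\|p\|^2-\langle p,\zeta\rangle\Big|.
$$
Then
\begin{equation}\label{est1}
\|q-p\|\le2\|\zeta\|+\sqrt{2\theta},
\end{equation}
\begin{equation}\label{est2}
\|P(y-x)\|\le\max\Big\{\|\zeta\|,\frac{2\theta+\|\zeta\|^2}{2\alpha}\Big\}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $h:=y-x$ and $g:=q-p$, so that $\zeta=h+g$. If $\langle g,h\rangle\ge0$, then $\|h\|^2+\|g\|^2\le\|\zeta\|^2$ and both estimates hold. Suppose that $\langle g,h\rangle<0$. We have
$$
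-\langle g,h\rangle=\|g\|^2-\langle g,\zeta\rangle,\qquad\langle p+q,h\rangle=2\langle p,\zeta\rangle+\langle g,\zeta\rangle-\|q\|^2+\|p\|^2.
$$
Thus \eqref{twopoint} gives $2\alpha\|Ph\|+\|g\|^2\le2\theta+2\|g\|\|\zeta\|$, that is,
$$
2\alpha\|Ph\|+(\|g\|-\|\zeta\|)^2\le2\theta+\|\zeta\|^2.
$$
Both estimates follow.
\end{proof}

\begin{Theorem}\label{minty}
The map $M$ is injective on $\gph A$. Moreover, on each $G_R$:
\begin{itemize}
\item[{\rm(a)}] $(x,p)$ is a $\frac12$-H\"older function of $M(x,p)$;
\item[{\rm(b)}] $(Px,Pp)$ is a Lipschitz function of $M(x,p)$.
\end{itemize}
In particular, if $E=X$, then $M$ is a bi-Lipschitz embedding of $G_R$ into $X\times\R$.
\end{Theorem}
\begin{proof}
Take $(x,p),(y,q)\in G_R$ and put $\Delta:=\|M(y,q)-M(x,p)\|$. Then $\|\zeta\|\le\Delta$ and $\theta\le(1+R)\Delta$, and $\Delta$ is bounded in terms of $R$. By \eqref{est1} and \eqref{est2}, we get $\|q-p\|\le C\sqrt\Delta$ and $\|P(y-x)\|\le C\Delta$. Since $(y-x)+(q-p)=\zeta$, also $\|y-x\|\le C\sqrt\Delta$ and $\|P(q-p)\|\le C\Delta$. This proves (a), (b) and injectivity. The map $M$ itself is Lipschitz on bounded sets.
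\end{proof}

\begin{Remark}
If $\varphi$ is $(\alpha,X)$-robustly quasiconvex, its value can serve as the extra coordinate, and the estimate becomes global. Namely, for $(x,p),(y,q)\in\gph\fs\varphi$,
$$
\|y-x\|\le\max\big\{\|(y+q)-(x+p)\|,\ \alpha^{-1}|\varphi(y)-\varphi(x)|\big\}.
$$
Indeed, if $|\varphi(y)-\varphi(x)|\le\alpha\|y-x\|$, there is $v$ with $\|v\|\le\alpha$ and $\varphi_v(x)=\varphi_v(y)$. Adding $\langle p+v,y-x\rangle\le0$ and $\langle q+v,x-y\rangle\le0$ gives $\langle q-p,y-x\rangle\ge0$, and so $\|y-x\|\le\|\zeta\|$.
\end{Remark}

The H\"older estimate alone would bound the dimension by $2n+2$, which is useless. The reason for a much better bound is that \eqref{est1} loses an exponent in one direction only. This is the geometry of intrinsic Lipschitz graphs in Heisenberg groups. The packing argument in Case 3 below is modeled on the measure estimate for such graphs \cite{FS}, and the half-integer in Case 2 is akin to the Euclidean dimension $5/2$ of the surface constructed in \cite{KSC}.

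\begin{Theorem}\label{upper}
Let $X=\R^n$ and let $E$ have codimension $k$. Then $\gph A$ is a countable union of sets of finite $\mathcal H^{n+\kappa(k)}$ measure. In particular,
$$
\dim_H\gph A\le n+\kappa(k).
$$
If $k\le1$, then $\gph A$ is countably $(n+1)$-rectifiable.
\end{Theorem}
\begin{proof}
Write $(z,s):=M(x,p)$ and $\rho(p):=\|p-Pp\|$. The graph is the union, over $R\in\mathbb N$, of the sets
$$
G_R^0:=\{(x,p)\in G_R:\rho(p)=0\},\qquad G_R^1:=\{(x,p)\in G_R:\rho(p)\ge1/R\}.
$$
On $G_R^0$ we have $p=Pp$ and $x=z-p$. By Theorem~\ref{minty}(b), $G^0_R$ is therefore a Lipschitz image of a bounded subset of $\R^{n+1}$. On $G_R^1$ the quantity $\rho(p)^2=2s-\|Pp\|^2$ is a Lipschitz function of $(z,s)$ and is at least $R^{-2}$. Hence $\rho(p)$ is a Lipschitz function of $(z,s)$ there. Below, constants may depend on $n$, $\alpha$ and $R$, and $0<\varepsilon<1$.

\medskip\noindent
\textbf{Case 1.} $\quad k\le1$

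\noindent
If $k=0$, then $G_R^1$ is empty. If $k=1$, let $e$ be a unit normal to $E$, so that $p=Pp\pm\rho(p)e$. On each of the two parts of $G_R^1$ determined by the sign, $p$ and $x=z-p$ are Lipschitz functions of $(z,s)$. This proves rectifiability, and with it the assertion on $\mathcal H^{n+1}$.

\medskip\noindent
\textbf{Case 2.} $\quad k=2$

\noindent
Cover $M(G_R^1)$ by $C\varepsilon^{-n-1}$ cubes of side $\varepsilon$. Fix a point $(x_0,p_0)$ of $G_R^1$ mapped into one of them. Any $(x,p)\in G^1_R$ mapped into the same cube satisfies
$$
\|z-z_0\|+\|Pp-Pp_0\|+|\rho(p)-\rho(p_0)|\le C\varepsilon,\qquad\|p-p_0\|\le C\sqrt\varepsilon,
$$
the last inequality by Theorem~\ref{minty}(a). Consequently $p-Pp$ lies within $C\varepsilon$ of a fixed arc, of length at most $C\sqrt\varepsilon$, on the circle of radius $\rho(p_0)$ in the plane $E^\perp$. Since $x=z-p$, all these points $(x,p)$ are covered by $C\varepsilon^{-1/2}$ sets of diameter $C\varepsilon$. By (H2), $\mathcal H^{n+3/2}(G_R^1)<\infty$.

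\medskip\noindent
\textbf{Case 3.} $\quad k\ge3$

\noindent
Let $(x_i,p_i)$, $1\le i\le N$, be points of $G_R$ at mutual distances at least $\varepsilon$. Put $(z_i,s_i):=M(x_i,p_i)$, $r:=\varepsilon/16$, and
$$
S_i:=\big\{(z,s)\in\R^{n+1}:\|z-z_i\|\le r,\ |s-s_i-\langle p_i,z-z_i\rangle|\le r^2\big\}.
$$
We claim that these sets are pairwise disjoint. Suppose that $(z,s)\in S_i\cap S_j$ with $i\ne j$. Then $\|z_j-z_i\|\le2r$, and
$$
s_j-s_i-\langle p_i,z_j-z_i\rangle=\big[s-s_i-\langle p_i,z-z_i\rangle\big]-\big[s-s_j-\langle p_j,z-z_j\rangle\big]+\langle p_i-p_j,z-z_j\rangle.
$$
So $\theta\le2r^2+r\|p_j-p_i\|$ in Lemma~\ref{key}, and \eqref{est1} yields
$$
\|p_j-p_i\|\le4r+\sqrt{4r^2+2r\|p_j-p_i\|}.
$$
It follows that $\|p_j-p_i\|\le10r$ and $\|x_j-x_i\|\le12r$. The two points are then at distance less than $16r=\varepsilon$, a contradiction.

The volume of each $S_i$ is a fixed multiple of $\varepsilon^{n+2}$, and all $S_i$ lie in a bounded set depending only on $R$. Hence $N\le C\varepsilon^{-n-2}$. The $\varepsilon$-balls around a maximal such family cover $G_R$, so $\mathcal H^{n+2}(G_R)<\infty$ by (H2).
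\end{proof}

\section{Robustly Quasiconvex Functions with Large Gradient Graphs}

We now show that the bounds of Theorem~\ref{upper} are attained by gradients. Three lemmas are needed. The first supplies a function with a rough gradient. It uses a random series and the energy criterion (H4), a standard method for graphs of Weierstrass type; see \cite{Hunt}.

\begin{Lemma}\label{rough}
Let $m\ge0$. There are $C^\infty$ functions $\psi_j$, $j\ge1$, of $(y,c)\in\R^m\times\R$ such that
\begin{equation}\label{psibound}
|\partial_y^\beta\partial_c^{\,l}\psi_j|\le Cj^{-3}4^{-j}\,2^{j|\beta|}\,4^{jl}\qquad(|\beta|+l\le2),
\end{equation}
with $C$ independent of $j$, and such that the $C^1$ function $\psi:=\sum_j\psi_j$ satisfies
$$
\dim_H\gph\nabla\psi\ge m+1+\kappa(m+1).
$$
\end{Lemma}
\begin{proof}
Let $\omega\in C^\infty(\R^{m+1})$ be equal to $1$ near $Q:=[0,1]^{m+1}$ and supported in $[-1,2]^{m+1}$. Let $\xi_{j,\nu}$, for $j\ge1$ and $\nu\in\mathbb Z^{m+1}$, be independent random vectors uniformly distributed in $[-1,1]^{m+1}$. For $u=(y,c)$ put $D_ju:=(2^jy,4^jc)$ and
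$$
\psi_j(u):=j^{-3}4^{-j}\sum_\nu\omega(D_ju-\nu)\,\langle\xi_{j,\nu},D_ju-\nu\rangle.
$$
The supports of the summands have bounded overlap, so \eqref{psibound} holds for every outcome. In particular $\sum_j\psi_j$ and $\sum_j\nabla\psi_j$ converge uniformly.

Fix $u=(y,c)$ and $u'=(y',c')$ in $Q$ with $\tau:=|c-c'|>0$. Let $j$ be the least integer with $4^j\tau>2$. Then $j\ge1$ and $4^j\le8/\tau$. Choose $\nu$ with $D_ju-\nu\in Q$, and write $\xi_{j,\nu}=(\xi',\xi'')\in\R^m\times\R$. The summand with index $(j,\nu)$ is affine near $u$ and vanishes near $u'$. Therefore
$$
\nabla\psi(u)-\nabla\psi(u')=j^{-3}(2^{-j}\xi',\xi'')+Z,
$$
where $Z$ is independent of $\xi_{j,\nu}$. Let $0\le\mu\le m$ with $\mu<2$. Conditioning on $Z$, we obtain for $r>0$
\begin{align*}
\mathbb P\big(\|\nabla\psi(u)-\nabla\psi(u')\|\le r\big)&\le j^3r\,\min\{1,j^32^jr\}^m\le j^3r\,(j^32^jr)^\mu\\
&\le Cr^{1+\mu}\tau^{-\mu/2}(1+|\log\tau|)^{3+3\mu}.
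\end{align*}
Put $\Phi(u):=(u,\nabla\psi(u))$. The inequality $\|\Phi(u)-\Phi(u')\|\le r$ also forces $\|y-y'\|\le r$ and $\tau\le r$. Thus, for $0<r\le1$ and any $\eta>0$,
\begin{align*}
\int_Q\int_Q\mathbb P\big(\|\Phi(u)-\Phi(u')\|\le r\big)\,du\,du'&\le Cr^{m+1+\mu}\int_0^r\tau^{-\mu/2}(1+|\log\tau|)^{3+3\mu}\,d\tau\\
&\le C_{\eta}\,r^{m+2+\mu/2-\eta}.
\end{align*}
Since $a^{-s}=s\int_a^\infty r^{-s-1}\,dr$ for $a,s>0$, the integral $\int_Q\int_Q\|\Phi(u)-\Phi(u')\|^{-s}\,du\,du'$ has finite expectation whenever $0<s<m+2+\mu/2$. Apply (H4) to the image of Lebesgue measure on $Q$ under $\Phi$. Taking sequences of values of $s$ and $\mu$, we find that almost surely
$$
\dim_H\Phi(Q)\ge m+2+\tfrac12\min\{m,2\}=m+1+\kappa(m+1).
$$
Any outcome with this property proves the lemma.
\end{proof}

Robustness forces every loss of convexity to be paid for by curvature of the level sets. We shall therefore confine the roughness of $\psi$ to a very thin set, near which large curvature is available at a small total cost.

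\begin{Lemma}\label{cantor}
There are a compact set $K\subset[0,1]$, a continuous nondecreasing function $\gamma:\R\to[0,1]$ with $\gamma(K)=[0,1]$, and convex functions $u_j\in C^2(\R)$, $j\ge1$, such that
$$
u_j(0)=0,\qquad|u_j'|\le5j,\qquad u_j''=4^j\ \text{ on }\ K_j:=\{s\in\R:\dist(s,K)\le4^{-j}\}.
$$
\end{Lemma}
\begin{proof}
Let $K$ be the set of sums $\sum_{i\ge1}\epsilon_i4^{-2^i}$ with $\epsilon_i\in\{0,1\}$. Let $\gamma$ be the distribution function of such a sum when the $\epsilon_i$ are independent and uniform. This distribution has no atoms and is carried by $K$. Hence $\gamma$ is continuous and $\gamma(K)=[0,1]$.

Fixing the digits with $2^i\le j$ shows that $K$ is covered by at most $j$ intervals of length $4^{-j}$. So the set $\{\dist(\cdot,K)\le2\cdot4^{-j}\}$ has measure at most $5j4^{-j}$. Define $u_j$ by $u_j(0)=u_j'(0)=0$ and
$$
u_j''(s)=4^j\max\big\{0,\min\{1,2-4^j\dist(s,K)\}\big\}.
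$$
Then $\int_\R u_j''\le5j$, and the stated properties follow.
\end{proof}

The next lemma combines the two ingredients. Smoothing a rough function at the scale of the distance to a set, and compensating by a convex term, is a device familiar from the trace problem for separately convex functions; compare \cite{KP}.

\begin{Lemma}\label{profile}
Let $d,m\ge0$. There is a $C^1$ function $F$ of $(w,y,c)\in\R^d\times\R^m\times\R$ such that
\begin{itemize}
\item[{\rm(a)}] $-\frac32\le\partial_cF\le-\frac12$, and $\nabla_wF$ is bounded;
\item[{\rm(b)}] $F$ is convex on every line whose direction $(\dot w,\dot y,\dot c)$ satisfies $|\dot c|\le\|\dot w\|$;
\item[{\rm(c)}] $\dim_H\gph\nabla F\ge d+m+1+\kappa(m+1)$.
\end{itemize}
\end{Lemma}
\begin{proof}
We use the objects of Lemmas~\ref{rough} and~\ref{cantor}. Mollification provides $\chi_j\in C^\infty(\R^d)$, equal to $1$ near $K^d$ and supported in $(K_j)^d$, whose derivatives of order $l\le2$ are bounded by $C4^{jl}$. If $d=0$, we take $\chi_j=1$, and sums over $1\le i\le d$ are empty. For a constant $\Lambda>0$ put
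$$
H_j(w,y,c):=\chi_j(w)\psi_j(y,c)+\Lambda j^{-3}\Big(\sum_{i=1}^du_j(w_i)+\|y\|^2\Big).
$$
Consider a direction with $|\dot c|\le\|\dot w\|$. The second derivative of $\chi_j\psi_j$ in this direction vanishes if $w\notin(K_j)^d$. By \eqref{psibound}, its absolute value is always at most
$$
Cj^{-3}4^{-j}\big(4^j\|\dot w\|+2^j\|\dot y\|+4^j|\dot c|\big)^2\le C_1j^{-3}\big(4^j\|\dot w\|^2+\|\dot y\|^2\big),
$$
with $C_1$ independent of $j$. The second term of $H_j$ is convex. If $w\in(K_j)^d$, its second derivative in the same direction equals $\Lambda j^{-3}(4^j\|\dot w\|^2+2\|\dot y\|^2)$. We fix $\Lambda:=C_1$. Then every $H_j$ is convex on the lines described in (b), and so is
$$
H(w,y,c):=\sum_{i=1}^d\int_0^{w_i}\gamma(s)\,ds+\sum_{j\ge1}H_j(w,y,c).
$$
Here $\|\nabla(\chi_j\psi_j)\|\le Cj^{-3}$ and $j^{-3}|u_j'|\le5j^{-2}$. Hence the series and its gradient converge locally uniformly, $H$ is $C^1$, and $\nabla_wH$ and $\partial_cH$ are bounded. For a small $\delta>0$, the function
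$$
F(w,y,c):=-c+\delta H(w,y,c)
$$
satisfies (a) and (b).

The graphs of $\nabla F$ and $\nabla H$ differ by an affine bijection, so it suffices to prove (c) for $H$. Put $U:=\gamma+\Lambda\sum_jj^{-3}u_j'$ and $\Lambda':=2\Lambda\sum_jj^{-3}$. For $w\in K^d$ we have $\chi_j(w)=1$ and $\nabla\chi_j(w)=0$, whence
\begin{equation}\label{onK}
\nabla_wH=(U(w_1),\dots,U(w_d)),\qquad\nabla_{(y,c)}H=\nabla\psi(y,c)+(\Lambda'y,0).
\end{equation}
Thus $U(K)^d\times\gph\nabla\psi$ is a linear image of a subset of $\gph\nabla H$. Both $\gamma$ and $U-\gamma$ are nondecreasing, so $|\gamma(s)-\gamma(s')|\le|U(s)-U(s')|$ for all $s,s'$. Therefore $[0,1]=\gamma(K)$ is a Lipschitz image of $U(K)$. By (H1) and (H3),
$$
\dim_H\gph\nabla H\ge\dim_H\big([0,1]^d\times\gph\nabla\psi\big)\ge d+m+1+\kappa(m+1).
$$
This is (c).
\end{proof}

\begin{Theorem}\label{sharp}
Let $n\ge1$, $\alpha>0$, and let $E\subset\R^n$ be a subspace of codimension $k$. There is an $(\alpha,E)$-robustly quasiconvex $C^1$ function $\varphi:\R^n\to\R$ with
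$$
\dim_H\gph\nabla\varphi=n+\kappa(k).
$$
\end{Theorem}
\begin{proof}
Multiplying $\varphi$ by a positive constant rescales $\alpha$ and preserves the dimension. So it is enough to treat one value of $\alpha$. Put $m:=\max\{k-1,0\}$ and $d:=n-1-m$, and note that $\kappa(m+1)=\kappa(k)$. Choose orthonormal coordinates $x=(w,y,t)\in\R^d\times\R^m\times\R$. When $k\ge1$, choose them so that $E=\R^d\times\{0\}\times\{0\}$.

Let $F$ be given by Lemma~\ref{profile}. By property (a) and the implicit function theorem, the equation
\begin{equation}\label{implicit}
t=F\big(w,y,\varphi(w,y,t)\big)
\end{equation}
defines a $C^1$ function $\varphi$ on $\R^n$, and
\begin{equation}\label{sublevel}
\varphi(w,y,t)\le c\iff F(w,y,c)\le t.
\end{equation}
Let $L$ be a bound for $\|\nabla_wF\|$, and take $\alpha:=1/(L+\frac52)$. Suppose that $\varphi_v$ is not quasiconvex for some $v\in E$ with $\|v\|\le\alpha$. By the intermediate value theorem, there are points $x_i=(w_i,y_i,t_i)$, $i=0,1$, and $\lambda\in\,]0,1[$ such that
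\begin{equation}\label{bad}
\varphi_v(x_0)=\varphi_v(x_1)<\varphi_v\big((1-\lambda)x_0+\lambda x_1\big).
\end{equation}
Put $c_i:=\varphi(x_i)$, so that $|c_1-c_0|=|\langle v,x_1-x_0\rangle|$. We show that
\begin{equation}\label{admissible}
|c_1-c_0|\le\|w_1-w_0\|.
\end{equation}

\noindent
\textbf{Case 1.} $\quad k\ge1$

\noindent
The vector $v$ has only $w$-components, and $\|v\|\le1$. This gives \eqref{admissible}.

\medskip\noindent
\textbf{Case 2.} $\quad k=0$

\noindent
There is no variable $y$, and \eqref{implicit} gives $|t_1-t_0|\le L\|w_1-w_0\|+\frac32|c_1-c_0|$. Hence
$$
|c_1-c_0|\le\alpha\Big((1+L)\|w_1-w_0\|+\tfrac32|c_1-c_0|\Big).
$$
Since $1-\frac32\alpha=\alpha(1+L)$, we again get \eqref{admissible}.

\medskip
By \eqref{admissible} and property (b), $F$ is convex on the segment from $(w_0,y_0,c_0)$ to $(w_1,y_1,c_1)$. Its values at the endpoints are $t_0$ and $t_1$. So \eqref{sublevel} yields
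$$
\varphi\big((1-\lambda)x_0+\lambda x_1\big)\le(1-\lambda)c_0+\lambda c_1,
$$
which contradicts \eqref{bad}. Thus $\varphi$ is $(\alpha,E)$-robustly quasiconvex.

Differentiating \eqref{implicit}, we find
$$
\partial_cF=1/\partial_t\varphi,\qquad\nabla_{(w,y)}F=-\nabla_{(w,y)}\varphi/\partial_t\varphi,\qquad-2\le\partial_t\varphi\le-\tfrac23.
$$
Therefore, writing $p=(p_w,p_y,p_t)$, the locally Lipschitz map
$$
(x,p)\mapsto\Big(w,y,\varphi(x),-\frac{p_w}{p_t},-\frac{p_y}{p_t},\frac1{p_t}\Big)
$$
sends $\gph\nabla\varphi$ onto $\gph\nabla F$. By (H1) and property (c), $\dim_H\gph\nabla\varphi\ge n+\kappa(k)$. The opposite inequality is Theorem~\ref{upper}.
\end{proof}

\begin{Remark}
Let $V\subset\R^n$ be any nonempty bounded convex set, whose affine hull has codimension $k$. Then $V$ lies between two concentric balls of its affine hull. Since adding a linear function only translates the graph, $n+\kappa(k)$ is also the largest value of $\dim_H\gph\fs\varphi$ among functions with $\varphi_v$ quasiconvex for all $v\in V$. Boundedness is essential. By \cite{KL}, a real-valued function on $\R^n$ is convex if $\varphi_v$ is quasiconvex for all $v$ on a line through the origin. Thus a whole line of perturbations gives dimension $n$, while for $n\ge4$ a segment of any length still allows $n+2$.
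\end{Remark}

\begin{Remark}\label{notdc}
Take $m=0$ in Lemma~\ref{rough}, so that $\gph\psi'$ has dimension $2$. By (H3), the gradient of $x\mapsto\sum_i\psi(x_i)$ has a graph of dimension $2n$. So $C^1$ smoothness alone gives no bound.

Moreover, for $k=0$ and $w\in K^d$, formula \eqref{onK} shows that the derivative of $t\mapsto\varphi(w,t)$ in Theorem~\ref{sharp} has a graph of dimension $2$. This derivative is therefore not locally of bounded variation. Hence, in every dimension, a robustly quasiconvex $C^1$ function need not be a difference of convex functions, even locally.
\end{Remark}

\section{Second-Order Differentiability}

The size of the graph is governed by the codimension of $E$. We now show that the behavior almost everywhere is governed by its dimension. We use two known results.
\begin{itemize}
\item[(D1)] A real-valued quasiconvex function on $\R^n$ is Fr\'echet differentiable almost everywhere \cite{CC}.
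\item[(D2)] If a vector field $u$ is locally of bounded variation, then at almost every point $\bar x$ the mean of $\|u(x)-u(\bar x)-S(x-\bar x)\|$ over $\B_r(\bar x)$ is $o(r)$. Here $S$ is the density at $\bar x$ of the absolutely continuous part of $Du$ \cite[Theorem~3.83]{AFP}.
\end{itemize}
The main point is that differentiability at a single point forces convexity nearby along an open cone of directions.

\begin{Lemma}\label{cone}
Let $\varphi:\R^n\to\overline{\R}$ be $(\alpha,E)$-robustly quasiconvex with $\dim E\ge2$. Suppose that $\varphi$ is finite near $x_0$ and Fr\'echet differentiable at $x_0$. Then there are an open ball $B$ centered at $x_0$ and a closed ball $N\subset\B_1(0)\setminus\{0\}$ of positive radius such that $\varphi$ is Lipschitz on $B$ and convex on every segment in $B$ parallel to a vector of $N$.
\end{Lemma}
\begin{proof}
Put $p:=\nabla\varphi(x_0)$. The open cone $\{e:|\langle p,e\rangle|<\alpha\|Pe\|\}$ is nonempty, because $E$ contains a nonzero vector orthogonal to $p$. Choose $N$ inside this cone. For $e\in N$ and $x\in\B_r(x_0)$, with $r$ small, put
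$$
g(t):=\varphi(x+te),\qquad g[s,t]:=\frac{g(t)-g(s)}{t-s},\qquad\beta:=\alpha\|Pe\|.
$$
The function $f(t):=g(t)-\lambda t$ is quasiconvex whenever $|\lambda|\le\beta$. Consequently, for $-2r\le s<t\le s'<t'\le2r$,
\begin{equation}\label{slopes}
\text{no }\lambda\in[-\beta,\beta]\text{ satisfies }\ g[s,t]>\lambda>g[s',t'].
\end{equation}
Otherwise we would have $\max\{f(t),f(s')\}>\max\{f(s),f(t')\}$.

By differentiability at $x_0$, the slopes $g[-2r,-r]$ and $g[r,2r]$ tend to $\langle p,e\rangle$ as $r\downarrow0$, uniformly in $e\in N$ and $x\in\B_r(x_0)$. Fix $r$ so small that both always lie in $]-\beta,\beta[$. Then \eqref{slopes} gives
$$
g[-2r,-r]\le g[s,t]\le g[r,2r]\qquad(-r\le s<t\le r).
$$
So all slopes of $g$ on $[-r,r]$ lie in $]-\beta,\beta[$. A second application of \eqref{slopes} shows that they are nondecreasing. Thus $g$ is convex and $\alpha$-Lipschitz on $[-r,r]$. Since $N$ contains a basis of $\R^n$, any sufficiently small ball $B$ centered at $x_0$ has the required properties.
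\end{proof}

Second-order properties of directionally convex functions are the subject of \cite{Cassese,Hirsch}. For an open cone of directions, the classical arguments for convex functions and monotone operators \cite{AA,Mignot} adapt easily, and we give the details.

\begin{Theorem}\label{alex}
Let $\varphi:\R^n\to\overline{\R}$ be $(\alpha,E)$-robustly quasiconvex with $\dim E\ge2$, and let $\Omega$ be the interior of the set where $\varphi$ is finite. There are sets $\Omega_1\subset\Omega_0\subset\Omega$, with $\Omega_0$ open and $\Omega\setminus\Omega_1$ Lebesgue null, such that
\begin{itemize}
\item[{\rm(a)}] $\varphi$ is locally Lipschitz on $\Omega_0$, and its distributional Hessian on $\Omega_0$ is a Radon measure;
\item[{\rm(b)}] at each $\bar x\in\Omega_1$ the function $\varphi$ is differentiable, and there is a symmetric matrix $S$ with
$$
\fs\varphi(\bar x+h)\subset\nabla\varphi(\bar x)+Sh+o(\|h\|)\B_1(0),
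$$
$$
\varphi(\bar x+h)=\varphi(\bar x)+\langle\nabla\varphi(\bar x),h\rangle+\tfrac12\langle Sh,h\rangle+o(\|h\|^2);
$$
\item[{\rm(c)}] the part of $\gph\fs\varphi$ over $\Omega_1$ is countably $n$-rectifiable.
\end{itemize}
\end{Theorem}
\begin{proof}
By (D1) applied to $\arctan\varphi$, the function $\varphi$ is differentiable at almost every point of $\Omega$. Let $\Omega_0$ be the union of the balls provided by Lemma~\ref{cone} at these points. Countably many of them cover $\Omega_0$, so we may work in one ball $B$, with its set of directions $N$. Choose a basis $e_1,\dots,e_n$ in the interior of $N$.

For $e\in N$, the distribution $\partial_e^2\varphi$ is nonnegative on $B$, hence a measure. This applies to $e_i$ and to $(e_i+e_j)/2$. By polarization, all $\partial_{e_i}\partial_{e_j}\varphi$ are measures, which proves (a).

Let $\Omega_1$ consist of the points of $\Omega_0$ at which $\varphi$ is differentiable and (D2) holds for $u=\nabla\varphi$ with a symmetric $S$. It has full measure in $\Omega$. Fix $\bar x\in\Omega_1\cap B$, and put $\ell(x):=\nabla\varphi(\bar x)+S(x-\bar x)$. Choose $\vartheta>0$ so small that $\B_\vartheta(e_i)\subset N$ for all $i$ and
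\begin{equation}\label{span}
\max_i|\langle a,e_i\rangle|\ge2\vartheta\|a\|\qquad(a\in\R^n).
\end{equation}
Fix $\eta\in\,]0,1[$, and let $Y_r$ be the set of points $y\in\B_{2r}(\bar x)$ at which $\varphi$ is differentiable and $\|\nabla\varphi(y)-\ell(y)\|\le\eta r$. By (D2), the measure of $\B_{2r}(\bar x)\setminus Y_r$ is $o(r^n)$. Thus, for small $r$, every ball of radius $\eta\vartheta r$ in $\B_{2r}(\bar x)$ meets $Y_r$.

Let $\|x-\bar x\|\le r$, $q\in\fs\varphi(x)$ and $a:=q-\ell(x)$. By \eqref{span}, some $e\in\{\pm e_1,\dots,\pm e_n\}$ satisfies $\langle a,e\rangle\ge2\vartheta\|a\|$. Choose $f\in\B_\vartheta(e)$ with $y:=x+\eta rf\in Y_r$. Since $f\in N\cup(-N)$, the function $\varphi$ is convex on $[x,y]$, and so $\langle q,f\rangle\le\langle\nabla\varphi(y),f\rangle$. It follows that
$$
\vartheta\|a\|\le\langle a,f\rangle\le\langle\nabla\varphi(y)-\ell(y),f\rangle+\langle\ell(y)-\ell(x),f\rangle\le(1+\|S\|)\eta r.
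$$
As $\eta$ is arbitrary, the first formula in (b) holds. It implies that the Lipschitz function
$$
h\mapsto\varphi(\bar x+h)-\langle\nabla\varphi(\bar x),h\rangle-\tfrac12\langle Sh,h\rangle
$$
has gradient $o(r)$ almost everywhere on $\B_r(0)$. This gives the second formula.

Finally, for $i\in\mathbb N$ let $T_i$ be the set of $\bar x\in\Omega_1$ such that $\|\nabla\varphi(x)-\nabla\varphi(\bar x)\|\le i\|x-\bar x\|$ for all $x\in\Omega_1\cap\B_{1/i}(\bar x)$. By (b), these sets cover $\Omega_1$. The map $\nabla\varphi$ is Lipschitz on every subset of $T_i$ of diameter less than $1/i$, and $\fs\varphi=\{\nabla\varphi\}$ on $\Omega_1$. This proves (c).
\end{proof}

\begin{Remark}
The hypothesis $\dim E\ge2$ cannot be weakened. Let $E\subset\R e$ with $\|e\|=1$, and let $g'\ge\alpha$ be continuous and nowhere differentiable. Then $\varphi(x):=g(\langle e,x\rangle)$ is $(\alpha,E)$-robustly quasiconvex, since each admissible $\varphi_v$ is a nondecreasing function of $\langle e,x\rangle$. Its gradient is nowhere differentiable and has unbounded variation on every ball.
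\end{Remark}

\begin{Remark}
One cannot take $\Omega_0=\Omega$, even for $E=\R^n$. Let
$$
\varphi(x):=-1-\sqrt{1-\|x\|^2}\ \text{ if }\|x\|\le1,\qquad\varphi(x):=\alpha\sqrt{\|x\|^2-1}\ \text{ if }\|x\|>1.
$$
Then $\varphi(x)\le t$ if and only if $\|x\|^2\le b(t):=1-\min\{t+1,0\}^2+\alpha^{-2}\max\{t,0\}^2$. The function $\alpha^{-2}t^2-b(t)$ is convex. Hence $\|x\|^2-b(c-\langle v,x\rangle)$ is convex in $x$ whenever $\|v\|\le\alpha$. So $\varphi$ is lower semicontinuous and $\alpha$-robustly quasiconvex, yet it jumps across the unit sphere.
\end{Remark}

\section{Conclusions}

One extra coordinate extends Minty's embedding to quasimonotone operators, and the condition of \cite[Theorem~3.2]{BKT} makes the embedding bi-Lipschitz on bounded sets. The largest dimension of a subdifferential graph in $\R^n$, which is $n$ for convex functions, is $n+1$ for robustly quasiconvex functions and $\min\{n+2,(3n+1)/2\}$ for quasiconvex functions. For any bounded convex set of perturbations it is given by \eqref{kappa} in terms of the codimension of that set. As soon as the perturbations fill a two-dimensional disc, the excess lies over a null set and Alexandrov's theorem holds. We have not determined the largest dimension for finite sets of perturbations, or for functions with H\"older continuous gradients.

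\end{document}
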